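# Necessary and Sufficient Conditions for Hoffman-Type Estimates in Eigenvalue and Semidefinite Inequality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize the feasible linear matrix inequalities that admit a global Hoffman-type estimate by two algebraic conditions, tested at one recession direction and at one feasible point. Under Slater's condition, the estimate holds if and only if the adjoint of the constraint map sends the positive semidefinite cone onto a closed set. We also characterize the feasible inequalities with a global Hölder estimate, and the maps having a Hoffman-type estimate for every feasible right-hand side, with a constant depending on that side. The basis is a theorem on amenable cones with nonempty interior, which also covers constraints on the sum of the largest eigenvalues.

**Key words:** Hoffman-type estimates; Linear matrix inequalities; Eigenvalue inequality constraints; Amenable cones; Closed linear images

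## 1. Introduction and preliminary results

Hoffman [8] proved in 1952 that the distance to the solutions of a consistent finite system of linear inequalities is at most a constant times the violation of the system. For a linear matrix inequality this may fail, even under strict feasibility. Sufficient conditions were given in [6, 9, 20, 22] and by Azé and Hiriart-Urruty [1, Theorem 3.1]. The case of one second-order cone constraint was settled by Ng and Yang [14]. For arbitrary feasible matrix inequalities, Hölder estimates are known on bounded sets [11, 21], or with factors that grow with the norm of the point [15]. The general criteria for convex inequalities ([10], [1, Theorem 1.1]) require a bound that is uniform over a possibly unbounded set of points.

In this paper we replace the hypotheses of [1, Theorem 3.1] by a necessary and sufficient condition, which involves only two points and no unknown constant. We first prove a result on conic inequalities. We apply it to eigenvalue constraints in Section 2, and to semidefinite constraints in Section 3, where Theorem 3.1 is the main result.

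All spaces are finite-dimensional and Euclidean. We write $\sigma_S$, $d(\cdot,S)$, $\operatorname{ri}S$ and $\operatorname{aff}S$ for the support function, distance function, relative interior and affine hull of a set $S$, and $S^\circ$ for its negative polar cone. The letter $C$ denotes constants that depend only on the data and may change from line to line.

Let $\Omega$ be a nonempty compact convex subset of a space $E$, with $0\notin\Omega$. Put
$$g=\sigma_\Omega,\qquad \mathcal K=\{X\in E: g(X)\le 0\},$$
so that $\mathcal K^\circ=\mathbb R_+\Omega$. Every closed convex cone other than $E$ with nonempty interior is of this form. The function $g$ is Lipschitz, and by [1, Corollary 1.1], with $\tau=d(0,\Omega)$,
$$d(X,\mathcal K)\le g(X)^+/\tau\quad\text{for all }X\in E. \tag{1}$$
For $X\in\mathcal K$, let
$$T(X)=\operatorname{cl}(\mathcal K-\mathbb R_+X),\qquad V(X)=\{H: X\pm\varepsilon H\in\mathcal K\text{ for some }\varepsilon>0\}.$$
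These are the tangent cone at $X$ and the span of the face having $X$ in its relative interior. Note that $T(X)+V(X)=T(X)$.

Following Lourenço [11], the cone $\mathcal K$ is *amenable* if each face $\mathcal G$ has a constant $\kappa$ such that $d(H,\mathcal G)\le\kappa\, d(H,\mathcal K)$ for all $H\in\operatorname{span}\mathcal G$. The semidefinite cone is amenable with $\kappa=1$. All spectrahedral cones and all hyperbolicity cones are amenable [12, 13].

Given a linear map $\mathcal A:\mathbb R^m\to E$ with adjoint $\mathcal A^T$, and $B\in E$, set
$$f(x)=g(\mathcal A(x)-B),\qquad F=\{x:f(x)\le0\},\qquad R=\{h:\mathcal A(h)\in\mathcal K\}.$$
We assume $F\neq\emptyset$, so that $R$ is the recession cone of $F$. Let $c(B)$ be the least constant $c\ge 0$ in the Hoffman-type estimate
$$d(x,F)\le c\,f(x)^+\quad\text{for all }x\in\mathbb R^m, \tag{2}$$
with $c(B)=+\infty$ if there is none. We also put, for $t>0$,
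$$\omega(t)=\sup\{d(x,F):f(x)\le t\},\qquad c_0=c(0)=\sup\{d(h,R):g(\mathcal A(h))\le1\}.$$
The dual of maximizing $\langle y,\cdot\rangle$ over $F$ has the value
$$v(y)=\inf\{\langle B,Y\rangle: Y\in\mathcal K^\circ,\ \mathcal A^T(Y)=y\}\ \ge\ \sigma_F(y).$$
By the bipolar theorem, the closure of $\mathcal A^T(\mathcal K^\circ)$ is $R^\circ$.

Fix any $\bar h\in\operatorname{ri}R$ and $\bar x\in\operatorname{ri}F$, and let $D=\mathcal A(\bar h)$ and $Z=\mathcal A(\bar x)-B$. The definition of $V$ gives
$$\mathcal A^{-1}(V(D))=\operatorname{span}R,\qquad \mathcal A^{-1}(V(Z))=\operatorname{aff}F-\bar x. \tag{3}$$
As $Z\in V(Z)$, we have $x\in\operatorname{aff}F$ exactly when $\mathcal A(x)-B\in V(Z)$. Our conditions are the following implications, required for all $h,x\in\mathbb R^m$:

- (C1) $\mathcal A(h)\in T(D)\ \Rightarrow\ \mathcal A(h)\in V(D)$;
- (C2) $\mathcal A(x)-B\in T(D)\ \Rightarrow\ \mathcal A(x)-B\in V(Z)$;
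- (C3) $\mathcal A(h)\in T(Z)\ \Rightarrow\ \mathcal A(h)\in V(Z)$.

**THEOREM 1.1.** *Let $\mathcal K$ be amenable and $F\ne\emptyset$. Within each of (a), (b) and (c), the three statements are equivalent.*

*(a) (i) $\omega(t)<+\infty$ for some $t>0$; (ii) $\mathcal A^T(\mathcal K^\circ)$ is closed; (iii) (C1) holds.*

*(b) (i) $\omega(t)\to0$ as $t\downarrow0$; (ii) $v(y)=\sigma_F(y)<+\infty$ for all $y\in R^\circ$; (iii) (C1) and (C2) hold.*

*(c) (i) The estimate (2) holds for some $c$; (ii) for all $y\in R^\circ$, $v(y)=\sigma_F(y)<+\infty$ and the infimum $v(y)$ is attained; (iii) (C1) and (C3) hold.*

*Proof. Step 1: comparison with the homogeneous system.* This step does not use amenability. If $f(x)>t>0$ and $p$ is the projection of $x$ on $F$, the point $p+\frac{t}{f(x)}(x-p)$ satisfies $f\le t$, and its distance to $F$ is $\frac{t}{f(x)}d(x,F)$. Hence
$$d(x,F)\le\frac{\omega(t)}{t}\max\{t,f(x)\}\quad\text{for all }x. \tag{4}$$
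Let $x_0\in F$ and $\beta=g(B-\mathcal A(x_0))$, so that $\beta\ge-f(x_0)\ge0$. We claim that
$$c_0\,t\le\omega(t)\le c_0\,(t+\beta)\quad\text{for all }t>0. \tag{5}$$

For the first inequality, suppose $\omega(t)<+\infty$ and $g(\mathcal A(h))\le1$. For $s\ge t$ we have $f(x_0+sh)\le s$. By (4) there is $z_s\in F$ with $\|x_0+sh-z_s\|\le s\,\omega(t)/t$. As $s\to\infty$, the points $z_s/s$ stay bounded and their cluster points lie in $R$. Thus $d(h,R)\le\omega(t)/t$.

For the second inequality, suppose $c_0<+\infty$. Sublinearity gives $g(\mathcal A(z-x_0))\le f(z)+\beta$, so
$$d(z-x_0,R)\le c_0\,(f(z)^++\beta)\quad\text{for all }z.$$
Since $x_0+R\subset F$, (5) follows. The last display also shows that, if $c_0<+\infty$ and $s\ge0$,
$$z:=\frac{x+sx_0}{1+s}\in F\quad\Longrightarrow\quad d(x,F)\le d(x,z+R)\le c_0\,\beta\, s, \tag{6}$$
because $x-z=s(z-x_0)$.

*Step 2: (i) implies (ii).* Suppose that $d(x,F)\le\varepsilon+cf(x)^+$ for all $x$, and let $\|y\|\le1$ with $\sigma_F(y)<+\infty$. Then
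$$\langle y,x\rangle\le\sigma_F(y)+\varepsilon+\max_{Y\in[0,c]\Omega}\langle Y,\mathcal A(x)-B\rangle\quad\text{for all }x.$$
The set $[0,c]\Omega$ is compact and convex. By the minimax theorem, one $Y$ in this set serves for all $x$. It necessarily satisfies
$$\mathcal A^T(Y)=y,\qquad \langle B,Y\rangle\le\sigma_F(y)+\varepsilon.$$

In all three cases, (i) and (5) give $c_0<+\infty$. Applying the above to the system with $B=0$, whose feasible set is $R$, we obtain $R^\circ=\mathcal A^T(\mathcal K^\circ)$. This proves (ii) in case (a), and shows that $\sigma_F\le v<+\infty$ on $R^\circ$. In case (b), (4) allows us to take $\varepsilon=\omega(t)$ and $c=\omega(t)/t$, and we let $t\downarrow0$. In case (c) we take $\varepsilon=0$.

*Step 3: (ii) implies (iii).* In all three cases $R^\circ=\mathcal A^T(\mathcal K^\circ)$. We use the fact that an element of $\mathcal K^\circ$ orthogonal to $X\in\mathcal K$ is nonpositive on $T(X)$.

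Let $y\in R^\perp$. There exists $Y\in\mathcal K^\circ$ with $\mathcal A^T(Y)=y$, and every such $Y$ satisfies $\langle Y,D\rangle=\langle y,\bar h\rangle=0$. So $\mathcal A(h)\in T(D)$ implies $\langle y,h\rangle\le0$ for all $y\in R^\perp$, that is, $h\in\operatorname{span}R$. By (3), this is (C1).

Now let $y\in(F-\bar x)^\perp\subset R^\perp$, so that $\sigma_F(y)=\langle y,\bar x\rangle$. If $\mathcal A(x)-B\in T(D)$, then $\langle y,x\rangle\le\langle B,Y\rangle$ for each $Y$ as above. In case (b) this gives $\langle y,x-\bar x\rangle\le0$ for all these $y$. Hence $x\in\operatorname{aff}F$, which is (C2).

In case (c), an optimal $Y$ satisfies $\langle Y,Z\rangle=0$. So $\mathcal A(h)\in T(Z)$ implies $\langle y,h\rangle\le0$ for all $y\in(F-\bar x)^\perp$. By (3), this is (C3).

*Step 4: consequences of (C1).* We need two observations. First, each $X\in\mathcal K$ has a constant $\mu\ge0$ such that
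$$H+\mu\,g(H)^+X\in\mathcal K\quad\text{for all }H\in V(X). \tag{7}$$
Indeed, by amenability and (1), $H=H_1+H_2$ with $H_1\in\mathcal K$, $H_2\in V(X)$ and $\|H_2\|\le\kappa g(H)^+/\tau$. The cone $\mathcal K$ contains a ball of $V(X)$ with center $X$ and some radius $r>0$. So $\mu=\kappa/(\tau r)$ works.

Second, if $X\in\mathcal K$ and the subspace $N=\mathcal A^{-1}(V(X))$ equals $\mathcal A^{-1}(T(X))$, then
$$d(h,N)\le C\,d(\mathcal A(h),T(X))\quad\text{for all }h. \tag{8}$$
Indeed, both distances are continuous, positively homogeneous in $h$, and invariant under translation of $h$ by $N$. The second one is positive on the unit sphere of $N^\perp$.

Assume (C1), and let $h'$ be the projection of $h$ on $\operatorname{span}R$. Since $\mathcal K\subset T(D)$, (8) and (1) give $\|h-h'\|\le Cg(\mathcal A(h))^+$. Consequently $g(\mathcal A(h'))^+\le Cg(\mathcal A(h))^+$. By (7) with $X=D$, the point $h'+\mu g(\mathcal A(h'))^+\bar h$ belongs to $R$. Hence $c_0<+\infty$.

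Next, let $x'$ be the projection of $x$ on $\operatorname{aff}F$. By (7) with $X=Z$, we have $\mathcal A(x')-B+sZ\in\mathcal K$ for $s=\mu f(x')^+$. This means that $(x'+s\bar x)/(1+s)\in F$, so (6) gives $d(x',F)\le Cf(x')^+$. Since $f$ is Lipschitz,
$$d(x,F)\le C\big(f(x)^++d(x,\operatorname{aff}F)\big)\quad\text{for all }x. \tag{9}$$

Finally, let $u$ be the projection of $x$ on $R^\perp$. Then $\mathcal A(x-u)\in V(D)$ and $d(x,\operatorname{aff}F)=d(u,\operatorname{aff}F)$. From (1) and (8) we get
$$d(\mathcal A(u)-B,T(D))\le f(x)^+/\tau,\qquad \|u\|\le C\,(1+f(x)^+). \tag{10}$$

*Step 5: (iii) implies (i).* Case (a) follows from $c_0<+\infty$ and (5).

In case (b), let $f(x_i)^+\to0$, and let $u_i$ be the projection of $x_i$ on $R^\perp$. By (10) and (C2), the sequence $(u_i)$ is bounded and its cluster points lie in $\operatorname{aff}F$. Thus $d(x_i,\operatorname{aff}F)\to0$, and $d(x_i,F)\to0$ by (9). As the sequence was arbitrary, $\omega(t)\to0$.

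In case (c), use (8) with $X=Z$ and the inclusion $\mathcal K-Z\subset T(Z)$:
$$d(x,\operatorname{aff}F)\le C\,d(\mathcal A(x-\bar x),T(Z))\le C\,d(\mathcal A(x)-B,\mathcal K).$$
Together with (1) and (9), this gives (2). □

Several ingredients of this theorem have earlier sources. In (a) and (c), the equivalence of (ii) and (iii) is essentially due to Pataki [17, 18], and the passage from an estimate to dual solutions is classical [3, 10]. Necessary conditions on recession cones, like the first inequality in (5), appear in [5]. Inequality (6) adapts Robinson's argument [20] to unbounded sets, and the reduction to the span of a face follows [11, 21].

To our knowledge, the new points are part (b) and the fact that these qualitative conditions force estimates on the whole space. For general cones, dual regularity does not imply a Lipschitz estimate [4].

**COROLLARY 1.1.** *If $f(x_0)<0$, then*
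$$c_0\le c(B)\le \frac{g(B-\mathcal A(x_0))}{|f(x_0)|}\,c_0. \tag{11}$$
*If moreover $\mathcal K$ is amenable, then $c(B)$ is finite if and only if $\mathcal A^T(\mathcal K^\circ)$ is closed.*

*Proof.* The first inequality follows from (5) and $\omega(t)\le c(B)t$. For the second, apply (6) with $s=f(x)^+/|f(x_0)|$; then $z\in F$ by convexity. The last assertion follows from (5) and Theorem 1.1(a). □

**REMARK 1.1.** Amenability cannot be weakened in Theorem 1.1. Let $\mathcal A$ be an isometry onto the span of a nonzero face $\mathcal G$, and let $B=0$. Then (C1) and (C3) hold trivially, while (2) is equivalent to the amenability inequality for $\mathcal G$.

## 2. Hoffman-type estimates in eigenvalue inequality constraints

From now on, $E$ is the space $\mathcal S_n$ of real symmetric $n\times n$ matrices with the trace inner product. We denote by $\mathcal S_n^+$ the positive semidefinite cone and by $\operatorname{ran}X$ the range of $X$. The estimates of [1, Section 2] concern a free matrix variable. Here the matrix is an arbitrary affine function of $x$.

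### 2.1. CONSTRAINTS ON THE SUM OF THE $k$ LARGEST EIGENVALUES

For $1\le k\le n$, let $f_k(X)$ be the sum of the $k$ largest eigenvalues of $X$. We recall two facts from [7, 16]. First, $f_k$ is the support function of
$$\Omega_k=\{Y:0\preceq Y\preceq I,\ \operatorname{Trace}Y=k\}.$$
Second, let $\Pi_0$ be the eigenprojector of the $k$-th largest eigenvalue of $X$, and $\Pi_1$ the spectral projector of the strictly larger eigenvalues. Then the maximizers of $\langle\cdot,X\rangle$ on $\Omega_k$ are the matrices
$$\Pi_1+U,\qquad 0\preceq U\preceq\Pi_0,\quad \operatorname{Trace}U=r:=k-\operatorname{rank}\Pi_1. \tag{12}$$
In particular, they commute with $X$.

We use the notation of Section 1 with $g=f_k$. For $f_k(X)\le0$, put $\Omega_k(X)=\{Y\in\Omega_k:\langle Y,X\rangle=0\}$.

**THEOREM 2.1.** *Let $F=\{x:f_k(\mathcal A(x)-B)\le0\}$ be nonempty. The estimate (2) holds for some $c$ if and only if the following is true for $X=D$ and for $X=Z$:*

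*whenever $H=\mathcal A(h)$ satisfies $\langle Y,H\rangle\le0$ for all $Y\in\Omega_k(X)$, it satisfies*
$$\langle Y,H\rangle=0\quad\text{and}\quad YH=HY\qquad\text{for all }Y\in\Omega_k(X). \tag{13}$$

*If the constraint is strictly feasible, only $X=D$ needs to be tested. If $B=tI$ with $t\ge0$, then $c(B)=c_0$.*

*Proof.* The number $f_k(X)$ is the largest eigenvalue of the $k$-th additive compound of $X$, a symmetric matrix depending linearly on $X$. So $\mathcal K$ is spectrahedral, hence amenable. Also $T(X)=(\mathcal K^\circ\cap X^\perp)^\circ$ consists of the $H$ with $\langle Y,H\rangle\le0$ on $\Omega_k(X)$. By Theorem 1.1 and Corollary 1.1 (with $x_0=0$ when $B=tI$, $t>0$), it remains to show that (13) describes $V(X)$. This is clear if $f_k(X)<0$, so let $f_k(X)=0$.

Let $X\pm\varepsilon H\in\mathcal K$ and $Y\in\Omega_k(X)$. Then $\langle Y,H\rangle=0$. So $Y$ is a maximizer both for $X$ and for $X+\varepsilon H$, and therefore commutes with $H$.

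Conversely, assume (13). If $r=\operatorname{rank}\Pi_0$, then $Y=\Pi_1+\Pi_0$ is the spectral projector of the $k$ largest eigenvalues of $X$, which are separated from the others. Since $H$ commutes with $Y$, the same is true for $X+tH$ when $|t|$ is small.

If $r<\operatorname{rank}\Pi_0$, taking differences in (12) shows that $H$ commutes with $uu^T-ww^T$ for all orthonormal $u,w\in\operatorname{ran}\Pi_0$. Each such $u$ is then an eigenvector of $H$, so $H$ acts as a scalar on $\operatorname{ran}\Pi_0$. By (12) and (13), $H$ also commutes with $\Pi_1$. Hence $X+tH$ has the same projectors $\Pi_0$ and $\Pi_1$ for small $|t|$.

In both cases $f_k(X+tH)=\langle Y,X+tH\rangle=0$ for $Y\in\Omega_k(X)$ and small $|t|$. Thus $H\in V(X)$. □

When $\mathcal A$ is the identity of $\mathcal S_n$, the number $c_0$ is the constant $\sqrt n/k$ of [1, Theorem 2.1].

### 2.2. CONSTRAINTS ON THE FUNCTION log(det)

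For the rest of the paper we take $g=\lambda_{\max}$, so that $\mathcal K=-\mathcal S_n^+$. We write $S(x)=B-\mathcal A(x)$.

**THEOREM 2.2.** *Assume that $\mathcal A^T(\mathcal S_n^+)$ is closed, $S(x_0)\succ0$ and $\det S(x_0)>1$. Let $G=\{x:S(x)\succ0,\ \det S(x)\ge1\}$. Then $c_0<+\infty$ and, whenever $S(x)\succ0$,*
$$d(x,G)\le c_0\,\frac{\lambda_{\max}(S(x_0))}{\log\det S(x_0)}\,\big(-\log\det S(x)\big)^+ .$$

*Proof.* Corollary 1.1 gives $c_0<+\infty$. Apply (6) with $s=(-\log\det S(x))^+/\log\det S(x_0)$. The concavity of $\log\det$ gives $z\in G\subset F$, and its monotonicity gives $z+R\subset G$. □

For this constraint, closedness is not necessary. It fails for $S(a,u)=\begin{pmatrix}1&u\\u&a\end{pmatrix}$ (see Example 3.2). Yet a point with $0<\det S<1$ is brought into $G$ by increasing $a$ by $1-\det S\le-\log\det S$.

## 3. Hoffman-type estimates in semidefinite inequality constraints

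Let $\mathcal A(x)=\sum_{j=1}^m x_jA_j$ with $A_j\in\mathcal S_n$, and $F=\{x:\mathcal A(x)\preceq B\}$. The estimate under study is
$$d(x,F)\le c\,\big(\lambda_{\max}(\mathcal A(x)-B)\big)^+\quad\text{for all }x\in\mathbb R^m. \tag{14}$$
Deng and Hu [6] proved it under the assumption
$$\mathcal A(h)\prec0\quad\text{for some }h. \tag{15}$$
Azé and Hiriart-Urruty raised the question of weakening (15) to Slater's condition
$$\mathcal A(x_0)\prec B\quad\text{for some }x_0. \tag{16}$$
They obtained (14) in [1, Theorem 3.1] from (16) together with
$$\mathcal A(h)\preceq0\ \Rightarrow\ \mathcal A(h)=0. \tag{17}$$

Let us call an orthogonal projector $\Pi$ of $\mathbb R^n$ *rigid* if, for all $h\in\mathbb R^m$,
$$\Pi\mathcal A(h)\Pi\preceq0\ \Rightarrow\ \mathcal A(h)\Pi=0 .$$
Let $P$ and $Q$ be the orthogonal projectors onto
$$\ker D=\bigcap_{h\in R}\ker\mathcal A(h)\qquad\text{and}\qquad\ker Z=\bigcap_{x\in F}\ker S(x),$$
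respectively. The projector $P$ does not depend on $B$. Since $\bar x+\bar h\in F$, we have $\operatorname{ran}Q\subset\operatorname{ran}P$.

**THEOREM 3.1.** *Assume that $F\ne\emptyset$.*

*(a) The estimate (14) holds for some $c$ if and only if $P$ and $Q$ are rigid.*

*(b) Under (16), the estimate (14) holds for some $c$ if and only if $P$ is rigid, or equivalently $\mathcal A^T(\mathcal S_n^+)$ is closed. The optimal constant satisfies*
$$c_0\le c(B)\le\frac{\lambda_{\max}(S(x_0))}{\lambda_{\min}(S(x_0))}\,c_0,\qquad c_0=\sup\{d(h,R):\mathcal A(h)\preceq I\}.$$

*(c) If $P$ is not rigid, then for every $t>0$ the inequality $\mathcal A(x)\preceq B+tI$ has solutions arbitrarily far from $F$.*

*Proof.* If $X\preceq0$ and $\Pi$ is the projector onto $\ker X$, then
$$T(X)=\{H:\Pi H\Pi\preceq0\},\qquad V(X)=\{H:H\Pi=0\}.$$
So (C1) and (C3) say that $P$ and $Q$ are rigid. The assertions follow from Theorem 1.1 and Corollary 1.1. □

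The earlier results are the extreme cases of this theorem. Assumption (15) means that $P=Q=0$. Assumptions (16) and (17) mean that $Q=0$ and that $P=I$ is rigid; they force $F$ to be bounded modulo $\ker\mathcal A$. By Pataki's theorem [18], rigidity of $Q$ amounts to strong duality, with dual attainment, for every linear objective bounded above on $F$.

**REMARK 3.1.** Let $P\ne0$ be rigid. The subspace of compressions $P\mathcal A(h)P$ contains no nonzero semidefinite matrix. Separation in the space of symmetric operators on $\operatorname{ran}P$, as in [1, Remark 3.1], gives $\bar Y$ with
$$\bar Y\succeq0,\qquad\operatorname{ran}\bar Y=\operatorname{ran}P,\qquad\mathcal A^T(\bar Y)=0,\qquad\operatorname{Trace}\bar Y=1. \tag{18}$$

This yields an explicit constant, analogous to Peña's polyhedral bound [19]. Suppose also $P\ne I$, and normalize $\|\bar h\|=1$. Let $\alpha$ and $\eta$ be the least positive eigenvalues of $-D$ and $\bar Y$. Choose $\ell,\nu>0$ such that, in the spectral norm,
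$$\|\mathcal A(u)\|_2\le \ell\|u\|,\qquad \|P\mathcal A(u)P\|_2\ge\nu\|u\|\qquad\text{for all }u\in R^\perp.$$
Then
$$c_0\le\frac1\alpha+\frac1{\eta\nu}\Big(1+\frac \ell\alpha\Big).$$
Indeed, let $\mathcal A(h)\preceq I$, and write $h=u+w$ with $u\in R^\perp$ and $w\in\operatorname{span}R$. The matrix $P-P\mathcal A(u)P$ is positive semidefinite and has inner product $1$ with $\bar Y$. Hence $\|P\mathcal A(u)P\|_2\le1/\eta$ and $\|u\|\le1/(\eta\nu)$. Since $\mathcal A(w)P=0$, we have $\mathcal A(w)\preceq(1+\ell\|u\|)(I-P)$. So $w+\alpha^{-1}(1+\ell\|u\|)\bar h\in R$, which gives the bound.

We next consider weaker global estimates. We use Sturm's theorem [21] in the following form. If $\hat f$ is the largest eigenvalue of an affine map into $\mathcal S_p$ and $\hat F=\{\hat f\le0\}$ is nonempty, then on each bounded set $d(\cdot,\hat F)$ is at most a constant times $(\hat f^+)^{2^{1-p}}$.

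**THEOREM 3.2.** *Assume that $F\ne\emptyset$. Let $f=\lambda_{\max}(\mathcal A(\cdot)-B)$, $p=\max\{1,\operatorname{rank}P\}$ and $\gamma=2^{1-p}$. The following are equivalent:*

*(i) $d(x_i,F)\to0$ for every sequence with $f(x_i)^+\to0$;*

*(ii) $P$ is rigid, and $PS(x)P\succeq0$ implies $S(x)Q=0$;*

*(iii) there is $c$ such that $d(x,F)\le c\,\big(f(x)^++(f(x)^+)^\gamma\big)$ for all $x\in\mathbb R^m$.*

*Proof.* The equivalence of (i) and (ii) is Theorem 1.1(b), and (iii) clearly implies (i). Assume (ii). If $P=0$, then $Q=0$ and Theorem 3.1 applies.

Otherwise, let $\hat f(x)$ be the largest eigenvalue of the compression of $\mathcal A(x)-B$ to $\operatorname{ran}P$. Then $\hat f\le f$, the function $\hat f$ is invariant under translation by $\operatorname{span}R$, and $F\subset\hat F\subset\operatorname{aff}F$ by (ii). For $f(x)\le1$, the projection $u$ of $x$ on $R^\perp$ lies in a fixed bounded set, by (10). Hence
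$$d(x,\operatorname{aff}F)\le d(x,\hat F)=d(u,\hat F)\le C\,(\hat f(u)^+)^\gamma\le C\,(f(x)^+)^\gamma,$$
and (9) gives (iii) for these $x$. For $f(x)>1$, use (4) with $t=1$, noting that $\omega(1)$ is finite by (5). □

Hoffman's theorem needs no assumption on the right-hand side beyond feasibility. Our last theorem determines the maps $\mathcal A$ that share this feature when $B$ ranges over all of $\mathcal S_n$. Put
$$W=\operatorname{ran}A_1+\dots+\operatorname{ran}A_m,\qquad \mathcal N=\{Y\succeq0:\mathcal A^T(Y)=0,\ \operatorname{ran}Y\subset W\}.$$

**THEOREM 3.3.** *One has $c(B)<+\infty$ for every $B\in\mathcal S_n$ with $F\ne\emptyset$ if and only if $\mathcal A^T(\mathcal S_n^+)$ is closed and $\mathcal N$ is either $\{0\}$ or a half-line.*

*Proof. Sufficiency.* We may assume $\mathcal A\ne0$. In blocks along $W\oplus W^\perp$ we have $\mathcal A(x)=\operatorname{Diag}(\mathcal A_1(x),0)$. Feasibility forces $B_{22}\succeq0$ and $B_{21}=B_{22}J$ for some matrix $J$. A congruence independent of $x$ then turns $S(x)$ into
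$$\operatorname{Diag}\big(B_{11}-J^TB_{22}J-\mathcal A_1(x),\ B_{22}\big).$$
A fixed congruence changes $\lambda_{\max}^+$ by at most a constant factor in either direction. Moreover, $\mathcal A_1$ has the same adjoint image of the semidefinite cone, and the same $\mathcal N$, as $\mathcal A$. So we may assume $W=\mathbb R^n$.

By closedness, $P$ is rigid. If $Q=0$, we are done. Otherwise (16) fails, and separation gives a nonzero $Y\in\mathcal N$ with $\langle B,Y\rangle\le0$. Then $\langle Y,Z\rangle\ge0$ and $Z\preceq0$, so
$$\operatorname{ran}Y\subset\operatorname{ran}Q\subset\operatorname{ran}P.$$
Since $\mathcal N$ is a half-line, $Y$ is a multiple of the matrix $\bar Y$ in (18). Hence $Q=P$ is rigid, and Theorem 3.1(a) applies.

*Necessity.* Closedness follows from the case $B=0$ and Theorem 1.1(a). Let $L=\mathcal A(\mathbb R^m)$. Take a nonzero $Y\in\mathcal N$, let $\Pi$ be the projector onto its range, and choose $B=I-\Pi$. Then $0\in F$ and $\langle Y,S(x)\rangle=0$ for all $x$, so $Q=\Pi$. By Theorem 3.1(a),
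$$X\in L,\quad \Pi X\Pi=0\quad\Longrightarrow\quad X\Pi=0. \tag{19}$$
In particular, $\mathcal N$ contains no matrix $uu^T\ne0$. Otherwise (19) would give $A_ju=0$ for all $j$, and so $u\in W\cap W^\perp$.

Suppose that $\mathcal N$ contains two linearly independent matrices. Choose a subspace $U\subset W$, of least dimension $q$, that contains the ranges of two such matrices. We regard
$$M=\{X\in L^\perp:\operatorname{ran}X\subset U\}$$
as a subspace of $\mathcal S_q$. By minimality, the sum $Y_0$ of the two matrices is positive definite on $U$.

Let $\Sigma$ be the set of singular positive semidefinite matrices of trace one in $M$. It is the relative boundary of a compact convex set of dimension $\dim M-1\ge1$. So it is homeomorphic to a sphere of dimension $\dim M-2$. Minimality of $U$, applied to the pair $Y$ and $Y+\varepsilon X$, also gives
$$Y\in\Sigma,\quad X\in M,\quad\operatorname{ran}X\subset\operatorname{ran}Y\quad\Longrightarrow\quad X\in\mathbb RY. \tag{20}$$

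Fix $Y\in\Sigma$ of rank $r$, and use blocks along the range of $Y$ and its kernel in $U$. Taking orthogonal complements in (19), every $X\in\mathcal S_n$ with $(I-\Pi)X(I-\Pi)=0$ lies in $L^\perp+\Pi\mathcal S_n\Pi$. Therefore, for every $(q-r)\times r$ matrix $H$, the space $M$ contains a matrix
$$X_H=\begin{pmatrix}*&H^T\\H&0\end{pmatrix}.$$

The lower right blocks of the elements of $M$ form a subspace that contains a positive definite matrix. We claim that this subspace is a line. If not, it contains a nonzero singular $G\succeq0$. Take an element of $M$ with this block, subtract a suitable $X_H$, and add a large multiple of $Y$. We obtain $\operatorname{Diag}(G',G)\in M$ with $G'\succ0$. After normalization, this is an element of $\Sigma$ whose range strictly contains that of $Y$, contrary to (20).

The map $X\mapsto(X_{21},X_{22})$ on $M$ thus has rank $r(q-r)+1$. Its kernel is $\mathbb RY$, by (20). Hence
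$$\dim M=r(q-r)+2\quad\text{for the rank }r\text{ of any element of }\Sigma. \tag{21}$$

Now take $H$ of rank one and $\varepsilon>0$ small. The upper left block of $X=Y+\varepsilon X_H$ is positive definite, and its Schur complement is negative semidefinite of rank one. So $Y_0^{-1/2}XY_0^{-1/2}$ has exactly one negative eigenvalue $-s$, counted with multiplicity. The matrix $X+sY_0\in M$ is then positive semidefinite of rank $q-1$.

By (21), $\dim M=q+1$, and every rank $r$ occurring in $\Sigma$ satisfies $(r-1)(q-1-r)=0$. Rank one has been excluded. So all elements of $\Sigma$ have rank $q-1$, and $q\ge3$.

The map $Y\mapsto\ker Y$ is therefore a continuous map from the $(q-1)$-sphere $\Sigma$ to the real projective space of dimension $q-1$. It is injective by (20). Its image is compact, and it is open by invariance of domain, so the map is a homeomorphism. This is impossible: for $q\ge3$ the sphere is simply connected and the projective space is not. □

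The final topological argument is the one behind Barvinok's rank theorem [2]. Zheng and Ding [23, Theorem 3.6] use that theorem, in a local complementarity problem, to classify subspaces under a stronger spanning condition. In our notation it reads $L^\perp+\Pi\mathcal S_n\Pi=\mathcal S_n$.

We can now say exactly when Slater's condition may be dropped from [1, Theorem 3.1].

**COROLLARY 3.1.** *Let $\mathcal A\ne0$ satisfy (17). Then $c(B)<+\infty$ for every feasible $B\in\mathcal S_n$ if and only if*
$$\mathcal A(\mathbb R^m)=\{X\in\mathcal S_n:\operatorname{ran}X\subset W,\ \langle Y,X\rangle=0\}$$
*for some $Y\succeq0$ with range $W$.*

*Proof.* Here $P=I$ is rigid, so $\mathcal A^T(\mathcal S_n^+)$ is closed. The compression to $W$ of the matrix $\bar Y\succ0$ in (18) belongs to $\mathcal N$ and has range $W$. Thus $\mathcal N$ spans the orthogonal complement of $\mathcal A(\mathbb R^m)$ among the matrices with range in $W$. Theorem 3.3 gives the result. □

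**EXAMPLE 3.1.** Let
$$S(a,u)=\begin{pmatrix}a&u&0\\u&1-u&0\\0&0&1+u\end{pmatrix}.$$
Here $R=\mathbb R_+\times\{0\}$, so $F$ is unbounded, and neither (15) nor (17) holds. The projector $P=\operatorname{Diag}(0,1,1)$ is rigid and $S(1,0)=I$. So (14) holds, with optimal constant $c_0$.

To compute it, we maximize $d((a,u),R)^2$ subject to $-1\le u<1$ and $1+a\ge u^2/(1-u)$. If $a\ge0$, this square is at most $1$. If $a<0$, then $u^2<1-u$ and the square is at most
$$1+\frac{u^2(2u^2-1)}{(1-u)^2}\le\frac54,$$
with equality at $(a,u)=(-1/2,-1)$. The optimal constant in (14) is thus $\sqrt5/2$.

**EXAMPLE 3.2.** A strictly feasible convex quadratic inequality $\|Ax\|^2\le b^Tx+\delta$ corresponds to
$$S(x)=\begin{pmatrix}I&Ax\\x^TA^T&b^Tx+\delta\end{pmatrix}.$$
In [1, Example 3.1], (14) is obtained when $b\in\operatorname{ran}A^T$. If $b\notin\operatorname{ran}A^T$, then $P=\operatorname{Diag}(I,0)$ and $P\mathcal A(h)P=0$ for all $h$. So $P$ is rigid only if $A=0$. For $A\ne0$, the condition of [1] is therefore also necessary for (14).

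**EXAMPLE 3.3.** The global Hölder exponent can be worse than the exponent on bounded sets. Let
$$S(a,u,w)=\begin{pmatrix}a&0&w&0\\0&1&u&w\\w&u&0&0\\0&w&0&u\end{pmatrix}.$$
Then $F=R=\mathbb R_+\times\{(0,0)\}$ and $P=\operatorname{Diag}(0,1,1,1)$. Condition (ii) of Theorem 3.2 holds, and $\gamma=1/4$.

The inequality $S+tI\succeq0$ implies $a\ge-t$, $u^2\le(1+t)t$ and $w^2\le(a+t)t$. So the exponent $1/2$ is valid on every bounded set. On the other hand, for $u=t^{1/2}/2$ and $w=t^{1/4}/2$, the lower right $3\times3$ block of $S+tI$ is positive definite. Hence $S+tI\succeq0$ for large $a$, and $\omega(t)\ge t^{1/4}/2$. The exponent of Theorem 3.2 is thus optimal in this example.
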